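\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Convergence and Correctness of Max-Product Belief Propagation via Weight Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-product belief propagation (BP) searches for a most likely assignment of a graphical model by exchanging local messages. Park and Shin found three conditions under which it solves the associated linear program (LP). Their proof combines an alternating path in the computation tree with a perturbation analysis of the LP polytope. In this paper, we give a short proof that needs neither. LP duality splits each weight among the adjacent factors, and the amount by which the messages fall short of these shares drops by a constant in every iteration. For the standard initialization, we obtain the original iteration bound improved by a factor of almost two. For other initializations the bound has one more term, and we show by example that this term, absent from the original statement, is necessary.
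\end{abstract}

\section{Introduction}

Max-product belief propagation (BP) is a message-passing method for estimating a maximum-a-posteriori (MAP) assignment of a graphical model (GM). On a tree it is dynamic programming, while on a graph with cycles it may oscillate or settle on a wrong answer. It is nevertheless exact for several combinatorial problems whose linear programming (LP) relaxation has a unique and integral optimum. These include matching \cite{bss,smw}, perfect $b$-matching \cite{bbcz}, matching with odd-cycle constraints \cite{sgc}, shortest path \cite{rt}, network flow \cite{gsw} and some packing and covering problems \cite{eh}.

Park and Shin \cite{ps} explained many of these results by one theorem: BP finds the LP optimum if that optimum is unique and integral, no variable lies in more than two factors, and the factors have an exchange property. Theirs is the only proof of this theorem that we know. It interprets BP as MAP estimation on a computation tree, modifies a MAP assignment along a recursively constructed path, and separates three cases according to where the path ends. A path that reaches a leaf may yield a point outside the LP polytope. That point is repaired by a further lemma, which compares the vertices of the polytope with those of a slightly larger one through a limiting argument.

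\subsection{Contribution}

We prove the theorem of \cite{ps}, under the same hypotheses, directly from the message updates. One application of LP duality assigns a threshold to each message. One application of the exchange property shows that the largest deficit below these thresholds decreases by a fixed amount per iteration until it vanishes. At that point all beliefs are correct. There is no computation tree, path or perturbed polytope, and LP duality is the only outside result used.

The iteration bound in \cite{ps} is derived for the standard initialization, but is stated for all initializations. Read literally, the latter statement is false (Section \ref{sec:remarks}). We prove the stated bound for the standard initialization, and convergence from every positive initialization with an explicit extra term. The proof also gives convergence of the messages to a unique fixed point.

The closest earlier argument is that of Bayati, Borgs, Chayes and Zecchina \cite[Section 8]{bbcz} for $b$-matching. They sum complementary slackness inequalities along an alternating path of the computation tree, and show separately that every long path meets a strict inequality. A link between messages and dual variables appears already in \cite{bss}, through the auction algorithm. Splitting weights to certify optimality is familiar from matroid intersection \cite{frank} and from dual methods for MAP estimation \cite{wjw}. The stability of a unique LP optimum under a small change of the objective is also classical \cite{mang}, and our bound on the multipliers is the dual counterpart of a Hoffman-type error bound \cite{hoff} such as \cite[Lemma 13]{ps}. The exchange step at a single factor is that of \cite{ps}. What we add is the observation that the dual solution of a suitably tilted LP gives a bound on the messages that can be proved by induction.

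\subsection{Organization}

Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} states the theorem and compares it with the statement in \cite{ps}. Section \ref{sec:proof} contains the proof.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical Model}

Let $F$ be a set of subsets of $\{1,\dots,n\}$, each of size at least two, whose members we call factors. Write $F_i=\{\alpha\in F:i\in\alpha\}$, and write $x_\alpha$ for the restriction of a vector $x$ to $\alpha$. Given $w\in\mathbb R^n$ and a linear system $A_\alpha x_\alpha\ge b_\alpha$ for each factor, we consider the GM
\begin{equation}\label{eq:gm}
\Pr[X=x]~\propto~\prod_i e^{-w_ix_i}\prod_{\alpha\in F}\psi_\alpha(x_\alpha),\qquad x\in\{0,1\}^n,
\end{equation}
where $\psi_\alpha(x_\alpha)$ is $1$ if $A_\alpha x_\alpha\ge b_\alpha$ and $0$ otherwise. Its MAP problem has the relaxation
\begin{equation}\label{eq:lp}
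\begin{split}
&\mbox{minimize}\qquad w\cdot x\\
&\mbox{subject to}\qquad A_\alpha x_\alpha\ge b_\alpha\quad(\alpha\in F),\qquad x\in[0,1]^n.
\end{split}
\end{equation}
We write the feasible polytope as $\mathcal P=\{x:Ax\ge b\}$. This system includes the constraints $x_i\ge0$ and $-x_i\ge-1$, and each row $A_{r*}$ is scaled to have Euclidean norm one.

\subsection{Max-Product Belief Propagation}

BP starts from non-negative messages $m^0_{i\to\alpha}(c)$, where $i\in\alpha\in F$ and $c\in\{0,1\}$. The \emph{standard} initialization sets all of them to $1$. For $t\ge0$, BP computes
\begin{align*}
m^t_{\alpha\to i}(c)&=\max_{x_\alpha:\,x_i=c}\psi_\alpha(x_\alpha)\prod_{j\in\alpha\setminus i}m^t_{j\to\alpha}(x_j),\\
m^{t+1}_{i\to\alpha}(c)&=e^{-w_ic}\prod_{\beta\in F_i\setminus\alpha}m^t_{\beta\to i}(c).
\end{align*}
As in \cite{ps}, the two updates together count as one iteration. The estimate $\hat x^t_i$ is the value of $c$ with the larger belief
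$$B^t_i(c)=e^{-w_ic}\prod_{\alpha\in F_i}m^t_{\alpha\to i}(c),$$
and it is undecided in case of a tie.\footnote{The factor $e^{-w_ic}$ is left out of the displayed belief formula in \cite{ps}, but the proof there includes it at the root of the computation tree.}

\subsection{Linear Programming Duality}

We use duality in the following textbook form, which is Farkas' lemma together with Carath\'eodory's theorem \cite[Chapter 7]{sch}.
\begin{quote}
\emph{If $v$ minimizes $u\cdot x$ subject to $Ax\ge b$, then $u$ is a non-negative combination of linearly independent rows $A_{r*}$ that satisfy $A_{r*}\cdot v=b_r$.}
\end{quote}

\section{Convergence and Correctness of Belief Propagation}\label{sec:main}

\subsection{The Criteria of Park and Shin}

Suppose that LP \eqref{eq:lp} has a unique optimum $x^*$ and that $x^*\in\{0,1\}^n$. The constants of \cite{ps} are
$$\rho=\inf_{x\in\mathcal P\setminus x^*}\frac{w\cdot(x-x^*)}{\|x-x^*\|_1},\qquad
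K=\max_\xi\|A_\xi^{-1}\one\|_1,\qquad w_{\max}=\max_i|w_i|,$$
where $A_\xi$ ranges over the invertible matrices formed by $n$ rows of $A$, and $\one$ is the all-ones vector. By convexity of the norm, the infimum is attained at a vertex other than $x^*$, so $\rho>0$.\footnote{If $\mathcal P=\{x^*\}$, everything below holds with any finite $\rho>0$, however large.} The rows $x_i\ge0$ show that $K\ge n$.

Call the initial messages \emph{admissible} if $m^0_{j\to\alpha}(x^*_j)>0$ for all $j\in\alpha\in F$. In particular, all positive messages are admissible. We measure their bias against $x^*$ by
$$\Delta=\max_{\alpha\in F}\sum_{j\in\alpha}\log\max\left\{1,\frac{m^0_{j\to\alpha}(1-x^*_j)}{m^0_{j\to\alpha}(x^*_j)}\right\},$$
which is $0$ for the standard initialization.

\begin{theorem}\label{thm:main}
Assume the following.
\begin{itemize}
\item[C1.] LP \eqref{eq:lp} has a unique optimum $x^*$, and $x^*\in\{0,1\}^n$.
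\item[C2.] $|F_i|\le2$ for all $i$.
\item[C3.] Whenever $x_\alpha\in\{0,1\}^{|\alpha|}$ satisfies $\psi_\alpha(x_\alpha)=1$ and $i\in\alpha$ satisfies $x_i\ne x^*_i$, there is $\gamma\subset\alpha$ with
$$|\{j\in\{i\}\cup\gamma:|F_j|=2\}|\le2\qquad\mbox{and}\qquad\psi_\alpha(x'_\alpha)=\psi_\alpha(x''_\alpha)=1,$$
where $x'_\alpha$ and $x''_\alpha$ arise from $x_\alpha$ and $x^*_\alpha$ by exchanging their entries on $\{i\}\cup\gamma$.
\end{itemize}
Then BP on GM \eqref{eq:gm}, started from any admissible messages, has $\hat x^t=x^*$ for all
$$t~\ge~T:=\left(\frac{w_{\max}}\rho+1\right)\frac{K+1}2+\frac\Delta\rho.$$
In particular, $\left(\frac{w_{\max}}\rho+1\right)K$ iterations suffice for the standard initialization, and more generally whenever $\Delta\le(w_{\max}+\rho)(K-1)/2$.
\end{theorem}

The proof also determines the limit of the messages, which we normalize so that $m(0)+m(1)=1$.

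\begin{corollary}\label{cor:fixed}
Under C1--C3, BP has exactly one admissible fixed point, and the normalized messages converge to it from every admissible initialization.
\end{corollary}

\subsection{Remarks on Theorem \ref{thm:main}}\label{sec:remarks}

Conditions \emph{C1--C3} are those of \cite[Theorem 1]{ps}, where the bound $(w_{\max}/\rho+1)K$ is asserted for arbitrary initial messages. However, no bound can be independent of the initialization. Take $n=3$, $w=(1,1,1)$, and three factors imposing
$$x_1=x_2,\qquad x_2=x_3,\qquad x_3=x_1.$$
Then $x^*=0$, $\rho=1$, and \emph{C1--C3} hold with $\gamma=\alpha$. Start every message at $(m(0),m(1))=(1,e^M)$ with $M>0$. Each factor forwards its messages unchanged, so at time $t$ every message is $(1,e^{M-t})$ and every belief is $(1,e^{2(M-t)-1})$. Thus BP is wrong for all $t<M-\frac12$, although $w_{\max}$, $\rho$ and $K$ do not depend on $M$. Since $\Delta=2M$, the term $\Delta/\rho$ is necessary up to a factor of two. Admissibility is also necessary: from the messages $(0,1)$, BP outputs $(1,1,1)$ forever.

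In \cite{ps}, other initial messages are handled by changing the leaf weights of the computation tree to $\log(m^1_{i\to\alpha}(0)/m^1_{i\to\alpha}(1))$. One may therefore read the bound there as $(W/\rho+1)K$, where $W\ge w_{\max}$ also bounds the absolute values of these new weights. A similar adjustment is made in \cite[Section 4.4]{bbcz}. Our argument gives this version too, as we check right after the proof of the theorem.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We may assume that $x^*=0$. Indeed, the substitution $x_i\mapsto1-x_i$ relabels the two states of a variable and negates $w_i$ and the $i$-th column of $A$. It preserves \emph{C1--C3}, $\rho$, $K$, $w_{\max}$ and $\Delta$.

Call a variable $i$ \emph{shared} if $|F_i|=2$. Let $\mathcal S_\alpha$ be the family of sets $S\subset\alpha$ whose indicator vectors satisfy $\psi_\alpha=1$, so that $\emptyset\in\mathcal S_\alpha$. With $R=S\cap(\{i\}\cup\gamma)$, Condition \emph{C3} says:
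\begin{equation}\label{eq:c3}
\begin{gathered}
\mbox{if $i\in S\in\mathcal S_\alpha$, there is $R$ with $i\in R\subset S$ and $R,\,S\setminus R\in\mathcal S_\alpha$}\\
\mbox{that contains at most two shared variables.}
\end{gathered}
\end{equation}
The following lemma, proved in Section \ref{sec:split}, divides each weight among the adjacent factors and keeps $\rho$ in reserve.

\begin{lemma}\label{lem:split}
There are real numbers $\theta_{i\alpha}$, for $i\in\alpha\in F$, such that
\begin{itemize}
\item[P1.] $\sum_{i\in S}\theta_{i\alpha}\ge0$ for all $\alpha\in F$ and $S\in\mathcal S_\alpha$;
\item[P2.] $w_i\ge\rho+\sum_{\alpha\in F_i}\theta_{i\alpha}$ for all $i$;
\item[P3.] $\sum_{\alpha\in F_i}|\theta_{i\alpha}|\le(w_{\max}+\rho)K$ for all $i$.
\end{itemize}
\end{lemma}

Since the initialization is admissible and $\emptyset\in\mathcal S_\alpha$, every message stays positive at $c=0$. For messages in either direction, put $\mu=\log(m(0)/m(1))\in(-\infty,+\infty]$. The updates become
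\begin{align}
\mu^t_{\alpha\to i}&=\min_{S\in\mathcal S_\alpha:\,i\in S}\ \sum_{j\in S\setminus i}\mu^t_{j\to\alpha}
~-\min_{S\in\mathcal S_\alpha:\,i\notin S}\ \sum_{j\in S}\mu^t_{j\to\alpha},\label{eq:fac}\\
\mu^{t+1}_{i\to\alpha}&=w_i+\sum_{\beta\in F_i\setminus\alpha}\mu^t_{\beta\to i}.\label{eq:var}
\end{align}
A minimum over no sets is $+\infty$. The second minimum in \eqref{eq:fac} is finite and at most $0$, because $S=\emptyset$ is allowed. We follow the \emph{slacks}
$$s^t_{i\to\alpha}=\mu^t_{i\to\alpha}-\theta_{i\alpha}.$$

\paragraph{One exchange.}
For all $t$ and $i\in\alpha\in F$, there is a set $R\subset\alpha$ that contains $i$, has at most two shared variables, and satisfies
\begin{equation}\label{eq:key}
\theta_{i\alpha}+\mu^t_{\alpha\to i}~\ge~\sum_{j\in R\setminus i}s^t_{j\to\alpha}.
\end{equation}
If $\mu^t_{\alpha\to i}=+\infty$, take $R=\{i\}$. Otherwise let $S$ attain the first minimum in \eqref{eq:fac}, and take $R$ from \eqref{eq:c3}. The set $S\setminus R$ is a candidate in the second minimum, so
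$$\theta_{i\alpha}+\mu^t_{\alpha\to i}~\ge~\theta_{i\alpha}+\sum_{j\in R\setminus i}\mu^t_{j\to\alpha}~=~\sum_{j\in R}\theta_{j\alpha}+\sum_{j\in R\setminus i}s^t_{j\to\alpha}.$$
As $R\in\mathcal S_\alpha$, Property \emph{P1} gives \eqref{eq:key}.

\paragraph{Induction.}
If $F_i=\{\alpha\}$, then $s^t_{i\to\alpha}=w_i-\theta_{i\alpha}>0$ for all $t\ge1$, by \eqref{eq:var} and \emph{P2}. By \emph{C2}, all other slacks belong to shared variables. We claim that they satisfy
\begin{equation}\label{eq:ind}
s^t_{i\to\alpha}~\ge~\min\{0,\rho(t-T)\}\qquad\mbox{for all }t\ge1.
\end{equation}
Let $F_i=\{\alpha,\beta\}$. Properties \emph{P2} and \emph{P3} give
\begin{equation}\label{eq:theta}
2\theta_{i\alpha}=(\theta_{i\alpha}+\theta_{i\beta})+(\theta_{i\alpha}-\theta_{i\beta})\le w_i-\rho+(w_{\max}+\rho)K,
\end{equation}
and \eqref{eq:fac} gives $\mu^0_{\beta\to i}\ge-\Delta$. Hence
$$s^1_{i\to\alpha}~\ge~w_i-\Delta-\theta_{i\alpha}~\ge~\rho-(w_{\max}+\rho)\frac{K+1}2-\Delta~=~\rho(1-T),$$
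which settles $t=1$. Now assume \eqref{eq:ind} at time $t$, and apply \eqref{eq:key} to $i$ and $\beta$. Since $i$ is itself shared, $R\setminus i$ contains at most one shared variable, and its other variables have positive slack. Using \eqref{eq:var} and \emph{P2} first, we obtain
$$s^{t+1}_{i\to\alpha}~\ge~\rho+\theta_{i\beta}+\mu^t_{\beta\to i}~\ge~\rho+\sum_{j\in R\setminus i}s^t_{j\to\beta}~\ge~\rho+\min\{0,\rho(t-T)\}.$$
This implies \eqref{eq:ind} at time $t+1$.

\paragraph{Beliefs.}
Let $t\ge T$, so that $t\ge1$. All slacks are now non-negative, and \eqref{eq:key} gives $\mu^t_{\alpha\to i}\ge-\theta_{i\alpha}$. By \emph{P2}, every variable $i$ has
$$\log\frac{B^t_i(0)}{B^t_i(1)}~=~w_i+\sum_{\alpha\in F_i}\mu^t_{\alpha\to i}~\ge~w_i-\sum_{\alpha\in F_i}\theta_{i\alpha}~\ge~\rho~>~0.$$
Therefore $\hat x^t=0=x^*$, and Theorem \ref{thm:main} is proved.\hfill$\Box$

\medskip
To get the version with $W$ in Section \ref{sec:remarks}, only the case $t=1$ needs to be checked again. A shared variable lies in two distinct factors of size at least two, so its existence forces $K\ge n\ge3$. Then $\mu^1_{i\to\alpha}\ge-W$ and \eqref{eq:theta} give
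$$s^1_{i\to\alpha}~\ge~-W-\frac{W-\rho+(W+\rho)K}2~\ge~\rho-(W+\rho)K.$$
The proof therefore also works with $T=(W/\rho+1)K$.

\subsection{Proof of Lemma \ref{lem:split}}\label{sec:split}

On $\mathcal P$ we have $\|x-x^*\|_1=\one\cdot x$. By the definition of $\rho$, the point $0$ thus minimizes the tilted objective $(w-\rho\one)\cdot x$ over $\mathcal P$. LP duality gives
$$w-\rho\one=\sum_{r\in\xi}y_rA_{r*},\qquad y_r\ge0,$$
where the rows in $\xi$ are linearly independent and have $b_r=0$. Adding suitable rows $x_j\ge0$ with multiplier zero, we may assume that $|\xi|=n$. Taking the inner product with $A_\xi^{-1}\one$ yields
\begin{equation}\label{eq:y}
\sum_{r\in\xi}y_r=(w-\rho\one)\cdot A_\xi^{-1}\one\le(w_{\max}+\rho)K.
\end{equation}
Let $\xi_\alpha\subset\xi$ index the rows that come from the factor $\alpha$, and set
$$\theta_{i\alpha}=\sum_{r\in\xi_\alpha}y_rA_{ri}.$$
For $S\in\mathcal S_\alpha$ and $r\in\xi_\alpha$ we have $\sum_{i\in S}A_{ri}\ge b_r=0$, which gives \emph{P1}. The rows in $\xi$ that come from no factor are of the form $x_j\ge0$. They have non-negative entries, which gives \emph{P2}. Finally, \emph{P3} follows from \eqref{eq:y}, since $|A_{ri}|\le1$ and the sets $\xi_\alpha$ are disjoint.\hfill$\Box$

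\subsection{Proof of Corollary \ref{cor:fixed}}

For $t\ge T$ all slacks are non-negative, so the second minimum in \eqref{eq:fac} is $0$ by \emph{P1}. The slacks of unshared variables are constants, and for $F_i=\{\alpha,\beta\}$ the update is
\begin{equation}\label{eq:late}
s^{t+1}_{i\to\alpha}=(w_i-\theta_{i\alpha}-\theta_{i\beta})+\min_{S\in\mathcal S_\beta:\,i\in S}\Bigg(\sum_{j\in S}\theta_{j\beta}+\sum_{j\in S\setminus i}s^t_{j\to\beta}\Bigg).
\end{equation}
The first bracket is at least $\rho$, and $\sum_{j\in S}\theta_{j\beta}\ge0$. Say that two non-negative slack vectors $s,\tilde s$ \emph{agree below} $h$ if $\min\{s,h\}=\min\{\tilde s,h\}$ in every coordinate. By \eqref{eq:late}, their updates then agree below $h+\rho$. Any two such vectors agree below $0$, so after $k$ updates they agree below $k\rho$.

Comparing a run with its own time shifts shows that each slack is eventually constant or tends to $+\infty$. Comparing two runs shows that their limits coincide. The limit is a fixed point, because \eqref{eq:late} is continuous for slacks in $[0,+\infty]$, and it is admissible because no slack is $-\infty$. Any admissible fixed point is the limit of the run started from it, so there is no other.\hfill$\Box$

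\section{Conclusion}

We have derived the theorem of Park and Shin from LP duality and an induction on the messages. Each hypothesis has a single role. Condition \emph{C1} provides a splitting of the weights with $\rho$ to spare. Condition \emph{C2} lets a variable pass on the message of at most one factor, and Condition \emph{C3} lets that message inherit at most one deficit. Deficits therefore never add up, and each iteration reduces them by $\rho$.

\end{document}
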